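# When Can CF-Induction Stop? The Decision Problem for Full Clausal and Horn Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-induction is a complete method for finding clausal hypotheses, but it does not tell us how far to search or whether a hypothesis exists. We study these questions for clausal logic without equality over a given finite signature, with a bias that lists the predicates and signs allowed in hypotheses. Suppose that every literal of the background theory and the examples contains at most one variable. We show that the existence of a hypothesis is then 2EXPTIME-complete, and that one canonical run of CF-induction, of doubly exponential term depth, succeeds whenever a hypothesis exists. Such depth can be necessary. In contrast, the existence of a *Horn* hypothesis is undecidable, already for a fixed monadic Horn background theory with one unary function symbol. We deduce a complete classification of the decidability of both problems by the number of variables per clause and the arities of predicates and functions.

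**Keywords:** inverse entailment, CF-induction, language bias, Horn clauses, decidability.

## 1 Introduction

Explanatory induction starts from a background theory $B$, examples $E$ and a language bias. It looks for a theory $H$ within the bias such that $B\wedge H$ is consistent and entails $E$. CF-induction [10] does this for full clausal theories, by deducing a *bridge formula* from $B\wedge\neg E$ and generalising its negation. Yamamoto, Ray and Inoue [20] reduced the generalisation to literal insertion (the $\gamma$-operator) and anti-instantiation. They left two choices to future work: the clauses of the bridge formula, and the literals to be inserted.

With function symbols, both choices range over infinite sets. After any number of failed runs, we do not know whether to try deeper terms or to change the bias. The underlying question is therefore whether the existence of a hypothesis can be decided. A decision procedure for entailment does not answer it, since there are infinitely many candidates.

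We answer this question for equality-free problems over a given finite signature, where the bias lists the permitted predicates and signs. Let $v$ bound the number of variables per clause of $B$ and $E$. Let $r$ and $f$ bound the arities of predicate and function symbols. The result is the following classification (Theorem 4).

| Class of problems | Is there a hypothesis? | Is there a Horn hypothesis? |
|---|---|---|
| $v=0$, $r=0$ or $f=0$ | decidable | decidable |
| otherwise, if $v=1$ or $r=f=1$ | 2EXPTIME-complete | $\Sigma^0_1$-complete |
| all remaining classes | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |

The main contribution is the middle row.

On the positive side, Theorem 1 covers all problems in which each literal has at most one variable. It puts no restriction on the size, recursion or term depth of hypotheses. For finding some hypothesis, it replaces both choices of [20] by a single canonical run. Theorem 2 gives matching lower bounds.

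On the negative side, Theorem 3 shows that asking for a Horn hypothesis destroys decidability, even when $B$ is a fixed monadic Horn theory and $E$ is one definite clause. The same happens under any fixed bound $k\ge1$ on the number of positive literals per clause, or $k\ge2$ on clause length. Full clausal logic is usually adopted for its expressiveness. In these classes it also makes a complete and terminating procedure possible, whereas no such procedure exists for Horn hypotheses.

Section 2 fixes the setting, and Section 3 defines the canonical hypotheses. Sections 4 and 5 prove the positive and negative results, which Section 6 assembles into the classification. Earlier work is discussed in Section 7, and open questions in Section 8.

## 2 Background

### 2.1 Notation and Terminology

Signatures are finite, contain a constant, and may contain nullary predicates. Equality is not built in. A *clause* is a finite set of literals, read as a universally quantified disjunction, and we also write clauses with the implication sign $\supset$. A *theory* is a finite set of clauses. It is *Horn* if each clause has at most one positive literal.

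Variables and constants have *depth* 0. The depth of a literal, clause or theory is the greatest depth of a term in it.

A clause $C$ *subsumes* $D$ if some instance of $C$ is a subset of $D$. We use the Subsumption Theorem [15]: every non-tautological consequence of a theory is subsumed by a clause derivable from that theory by resolution.

**Definition 1 (Separated theory).** A clause or theory is *separated* if each of its literals contains at most one variable, possibly several times.

A separated clause has the form $C_0\vee C_1(X_1)\vee\dots\vee C_m(X_m)$, where $C_0$ is ground and possibly empty. We call the $C_i$ its *components*. Theories with one variable per clause are separated. So are all theories whose predicate and function symbols have arity at most one.

### 2.2 CF-Induction

Throughout, a *production field* $\mathcal P$ is specified by a set of signed predicates, as in the running example of [20]. It consists of all literals with those predicates and signs, and a clause belongs to it if all its literals do. A literal is *allowed* if its complement is in $\mathcal P$.

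**Definition 2 (Hypothesis).** A *problem* consists of a signature, theories $B$ and $E$, and a production field $\mathcal P$. It is *separated* if $B$ and $E$ are. A *hypothesis* is a theory $H$ of allowed literals over this signature such that $B\wedge H$ is consistent and $B\wedge H\models E$.

The *complement* $\overline\Sigma$ of a theory $\Sigma$ is obtained by Skolemising $\neg\Sigma$ and distributing. Thus $\overline E$ is ground and equivalent to $\bigvee_{e\in E}\neg e(\mathbf c_e)$, where the $\mathbf c_e$ are disjoint tuples of Skolem constants. Adding these constants gives the *extended signature*. Expressions and interpretations over the original signature are called *plain*.

A *characteristic clause* of $\Sigma$ is a consequence of $\Sigma$ in $\mathcal P$ that is not properly subsumed by another such consequence. A *bridge formula* is a finite set of instances of characteristic clauses of $B\wedge\overline E$, at least one of which comes from a clause that is not characteristic for $B$. The $\gamma$-operator replaces a clause by finitely many of its supersets. A *run* of CF-induction with $\gamma$-operator [20] has three stages:

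1. Choose a bridge formula $CC$.
2. Obtain a theory $G$ from $CC$ by applications of the $\gamma$-operator.
3. Replace subterms of $\overline G$ by variables, obtaining a plain theory $H$ of allowed literals.

The run *succeeds* if $B\wedge H$ is consistent.

*Example 1.* Let $E=\{natural(X)\}$, and allow both signs of $even$ and $odd$ only. Let $B$ consist of $even(0)$, $odd(s(0))$ and

$$even(X)\supset natural(X),\qquad odd(X)\supset natural(X),\qquad \neg even(X)\vee\neg odd(X).$$

Then $even(X)\vee odd(X)$ is a hypothesis. Example 2 will show that there is no Horn hypothesis.

## 3 Canonical Hypotheses

An *assignment* $\theta$ maps the Skolem constants to plain ground terms. For a plain Herbrand interpretation $M$, define $M_\theta$ over the extended signature by letting an atom $A$ hold iff $M\models A\theta$. A Herbrand interpretation $N$ *dominates* $M_\theta$ if every allowed ground literal true in $M_\theta$ is true in $N$.

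**Definition 3 (Witness).** A plain Herbrand model $M$ of $B$ is a *witness* if no Herbrand model of $B\wedge\overline E$ dominates any $M_\theta$.

**Lemma 1.** *If $H$ is a hypothesis, then every plain Herbrand model $M$ of $B\wedge H$ is a witness.*

*Proof.* If $C$ is a ground instance of a clause of $H$, so is $C\theta$. Hence $M_\theta\models H$. The literals of $H$ are allowed, so any $N$ dominating $M_\theta$ satisfies $H$. But $B\wedge H\wedge\overline E$ is unsatisfiable. □

*Example 2.* Suppose that Example 1 had a Horn hypothesis $H$. Let $M$ be a Herbrand model of $B\wedge H$, and let $c$ be the Skolem constant. Herbrand models of a Horn theory are closed under intersection, so $M_{c\mapsto0}\cap M_{c\mapsto s(0)}$ satisfies $B\wedge H$. It falsifies $even(c)$ and $odd(c)$. It therefore remains a model when $natural(c)$ is made false, a contradiction.

**Definition 4 (Canonical theories).** Let $G_d$ be the set of non-tautological ground clauses over the extended signature that have depth at most $d$, belong to $\mathcal P$, and follow from $B\wedge\overline E$. Let $H_d$ be $\overline{G_d}$ with each Skolem constant replaced by its own variable.

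Since $H_d\models\neg G_d$, the theory $B\wedge H_d\wedge\overline E$ is unsatisfiable. So $B\wedge H_d\models E$, and only consistency is in question. Write $D_d(M,\theta)$ for the conjunction of the allowed ground literals of depth at most $d$ that hold in $M_\theta$.

**Lemma 2.** *Let $M$ be a plain Herbrand model of $B$. If $B\wedge\overline E\wedge D_d(M,\theta)$ is unsatisfiable for every $\theta$, then $M\models H_d$, and $H_d$ is a hypothesis.*

*Proof.* The clause $\neg D_d(M,\theta)$ lies in $G_d$ and is false in $M_\theta$. Thus $M_\theta\models\overline{G_d}$ for all $\theta$, which says that $M\models H_d$. □

We next check that $H_d$ comes from a run. Subsumption has infinite ascending chains in general [15], so the existence of the required characteristic clauses needs an argument.

**Lemma 3.** *If the problem is separated and $B\wedge H_d$ is consistent, then $H_d$ is the output of a successful run with $G=G_d$.*

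*Proof.* Resolution and factoring preserve separation. Indeed, a most general unifier of two atoms with at most one variable each sends every variable to a term with at most one variable. Hence every non-tautological consequence of $B\wedge\overline E$ is subsumed by a separated consequence.

Let $C\in G_d$. Clauses that subsume $C$ are non-tautological, belong to $\mathcal P$, and have depth at most $d$. Up to renaming and deletion of repeated components, finitely many of them are separated. Choose a most general separated consequence $C'$ that subsumes $C$. By the first paragraph, no consequence properly subsumes $C'$, so $C'$ is characteristic.

For each $C$, put into $CC$ an instance of $C'$ contained in $C$. Then $CC\subseteq G_d$, and replacing each member of $CC$ by all its supersets in $G_d$ yields $G_d$. Finally $B\not\models CC$, because $B\wedge H_d$ is consistent. So some $C'$ is not characteristic for $B$, and $CC$ is a bridge formula. □

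## 4 A Terminating CF-Induction

In Sections 4.1–4.3 we fix a separated problem of size $n$. Lemma 2 needs one depth $d$ that works for infinitely many assignments. We obtain it by rebuilding an arbitrary witness from a finite certificate.

### 4.1 The Shape of the Herbrand Universe

A *context* is a term or atom $K(X)$, other than $X$ itself, that contains $X$ and no other variable. It is *irreducible* if it is not a composition $K'(K''(X))$ of contexts. Every context is a composition of irreducible ones. The next lemma is a form of a known property of one-variable terms; see [17].

**Lemma 4.** *Let $K\ne K'$ be irreducible contexts, and let $K(t)=K'(t')$ for ground terms $t,t'$. Then $t$ or $t'$ is a ground subterm of $K$ or $K'$.*

*Proof.* Comparing $K(X)$ and $K'(Y)$ from the top gives equations of the forms $X=u$ and $u'=Y$. Here $u$ is a subterm of $K'(Y)$ and $u'$ a subterm of $K(X)$, and all equations are solved by $(t,t')$. If some side is ground, we are done, so assume none is.

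Since $K\neq K'$, some equation differs from $X=Y$. By symmetry it is $X=u$, where $u$ properly contains $Y$. Then $t$ is larger than $t'$, so there is no equation $u'=Y$. If all equations had the same right side $u$, then $K'(Y)=K(u)$ would be reducible. So two different right sides agree at $Y=t'$. Comparing them gives an equation $Y=u''$, where $u''\ne Y$ is a subterm of $K'(Y)$. As $t'$ solves it, $u''$ is ground and equals $t'$. □

Rename the variable of each non-ground atom of $B\cup E$ to $X$, and factor the atom as $A\circ K_1\circ\dots\circ K_m$ with irreducible factors. We use four sets of polynomial size:

- $\Lambda$ contains the atomic factors $A$.
- $\Gamma$ contains the term factors $K_i$, and $g(X)$ for each unary function symbol $g$.
- $\mathcal A$ contains the prefixes $A\circ K_1\circ\dots\circ K_j$ for $0\le j\le m$.
- The *core* $Z$ contains each plain constant or ground term $z$ occurring in the signature or in $B\cup E$, and all terms occurring in $K(z)$ for these $z$ and $K\in\Gamma\cup\Lambda$.

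Draw an edge labelled $K$ from $u$ to $K(u)$, for each ground term $u$ and $K\in\Gamma$. The core is closed under subterms. By Lemma 4, each term outside it has at most one incoming edge. So the terms outside $Z$ form disjoint *trees* $\{w(y):w\in\Gamma^*\}$.

A root $y$ either lies in the *frontier* $F=\{K(z):K\in\Gamma,\ z\in Z\}\setminus Z$, or has no incoming edge. In the second case we call it *free*. Skolem constants are free roots. Let $R$ be the set of plain free roots.

Let $\Phi$ consist of the ground atoms of $B\cup E$ and the atoms $A(z)$ with $A\in\mathcal A$ and $z\in Z\cup F$. Let $\delta\geq1$ be a polynomial bound on all depths in $\Gamma,\Lambda,Z,F$ and $\Phi$.

If no function symbol has arity above one, then $R=\emptyset$. Otherwise $R$ contains a term of every depth greater than $2\delta+2$. To see this, take $g(t,t',\dots,t')$, where $t'$ has depth $\delta+1$ and $t$ has depth at least $2\delta+2$. If this term were $K(u)$, its second argument would force $u$ to have depth at most $\delta+1$. The first argument would then have depth at most $2\delta$.

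A *type* is a subset of $\mathcal A$, read as a truth assignment. The type of $u$ in $M$ is $tp_M(u)=\{A\in\mathcal A:M\models A(u)\}$. Write $\tau\to_K\sigma$ if

$$A\circ K\in\tau\iff A\in\sigma\qquad\text{whenever }A\in\mathcal A\text{ and }A\circ K\in\mathcal A .$$

A labelling of a tree by types is *coherent* if this holds along every edge. The types in an interpretation are always coherent.

**Definition 5 (Mode).** A *mode* $\mu$ consists of a truth assignment to $\Phi$ and a choice of one component from each clause of $B$. Let $T_\mu$ be the set of types satisfying all chosen non-ground components. For $z\in Z\cup F$, let $\mu(z)$ be the type of $z$ given by the assignment. We require that the chosen ground components are true and that every $\mu(z)$ lies in $T_\mu$.

A Herbrand interpretation *has mode* $\mu$ if it extends the assignment and all its terms have types in $T_\mu$. Distinct components share no variable. Hence a Herbrand interpretation satisfies $B$ iff it has some mode.

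**Lemma 5.** *Over either signature, label every tree coherently by types from $T_\mu$, with label $\mu(y)$ at each $y\in F$. Evaluate $\Phi$ by $\mu$, and evaluate $A(u)$ by the label of $u$ for $A\in\Lambda$ and $u\notin Z$. Give the remaining atoms arbitrary values. This defines an interpretation of mode $\mu$ in which every tree node has its label as its type.*

*Proof.* By Lemma 4 and the choice of $Z$, the atoms $A(u)$ with $A\in\Lambda$ and $u\notin Z$ are pairwise distinct. They also differ from the ground atoms of $B\cup E$ and from all $A'(z)$ with $A'\in\Lambda$ and $z\in Z$. Coherence and induction on the number of factors show that labels are types.

Suppose that one of these atoms also lies in $\Phi$. It is then $A'(z)$ with $A'\in\mathcal A$ and $z\in Z\cup F$. Applying the factors of $A'$ from the inside, we meet some $y\in F$. So the atom is $A''(y)$ with $A''\in\mathcal A$, and both definitions give it the value prescribed by $\mu(y)$. Finally, each $z\in Z$ has type $\mu(z)\in T_\mu$. □

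### 4.2 Summaries of Models

Let $Q$ be the set of *states* $(\mu,\sigma)$ with $\sigma\in T_\mu$. Its size is at most exponential in a polynomial of $n$. A type $\sigma$ *respects* $\tau$ if every allowed literal over $\Lambda$ that is true in $\tau$ is true in $\sigma$.

For subsets $S_K\subseteq Q$, $K\in\Gamma$, let $Pre(\tau,(S_K))$ be the set of states $(\mu,\sigma)$ such that

- $\sigma$ does not respect $\tau$, or
- for some $K$, every $\sigma'\in T_\mu$ with $\sigma\to_K\sigma'$ has $(\mu,\sigma')\in S_K$.

This operation is monotone in the $S_K$. For a plain Herbrand model $M$ of $B$ and a plain ground term $u$, put

$$S^0(u)=\emptyset,\qquad S^{j+1}(u)=Pre\big(tp_M(u),(S^j(K(u)))\big),\qquad S^\infty(u)=\bigcup_jS^j(u).$$

These sets increase with $j$. Since $Q$ and $\Gamma$ are finite,

$$S^\infty(u)=Pre\big(tp_M(u),(S^\infty(K(u)))\big).\tag{1}$$

Informally, $S^j(u)$ contains the states refuted by allowed literals within $j$ steps from $u$. We need two precise facts.

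**(F1)** If $(\mu,\sigma)\notin S^\infty(u)$, then the tree at any root $y$ has a coherent $T_\mu$-labelling that starts with $\sigma$ and in which the label of $w(y)$ respects $tp_M(w(u))$ for all $w$. It is built from the root by repeated use of (1).

**(F2)** If $N$ has mode $\mu$ and $tp_N(w(y))$ respects $tp_M(w(u))$ whenever $|w|<j$, then $(\mu,tp_N(y))\notin S^j(u)$. This follows by induction on $j$.

**Definition 6 (Summary).** A *summary* consists of a mode $\nu$, sets $S_y\subseteq Q$ for $y\in F$, and two collections $\mathcal R,\mathcal U$ of subsets of $Q$. It is *conclusive* if, for every mode $\mu$ and example $e=e_0\vee e_1(X_1)\vee\dots\vee e_m(X_m)$, one of the following holds:

- (a) $\mu$ satisfies $e_0$, or falsifies an allowed literal over $\Phi$ that $\nu$ satisfies;
- (b) $(\mu,\mu(y))\in S_y$ for some $y\in F$;
- (c) some member of $\mathcal R$ contains all states of mode $\mu$;
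- (d) for some $i\ge1$, every member of $\mathcal U$ contains all states $(\mu,\sigma)$ in which $\sigma$ falsifies $e_i$.

Let $M$ have mode $\nu$. Its *summary at level* $j\le\infty$ has $S_y=S^j(y)$. Its collection $\mathcal R$ consists of the sets $S^j(y)$ for $y\in R$ of depth at most $j$. Its collection $\mathcal U$ consists of all the sets $S^j(u)$.

**Lemma 6.** *If $M$ is a witness, then its summary at level $\infty$ is conclusive.*

*Proof.* Suppose that (a)–(d) all fail for $\mu$ and $e$. By the failure of (d), for each $i\ge1$ there are a term $t_i$ and a state $(\mu,\sigma_i)\notin S^\infty(t_i)$ such that $\sigma_i$ falsifies $e_i$. Let $\theta$ be an assignment that sends the $i$-th Skolem constant $c_i$ of $e$ to $t_i$. We build $N$ of mode $\mu$ by Lemma 5.

Label the tree at each $y\in F\cup R$ by (F1) with $u=y$, starting with $\mu(y)$ when $y\in F$. This is possible because (b) and (c) fail. Label the tree at $c_i$ by (F1) with $u=t_i$, starting with $\sigma_i$. The types of all plain terms are now fixed.

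Every remaining root $y$ contains a Skolem constant. Label $w(y)$ with the type already given to the plain term $w(y\theta)$. This is a coherent $T_\mu$-labelling. Give the unconstrained atoms their values in $M_\theta$.

Then $N\models B$. Also $N$ falsifies $e(\mathbf c_e)$, so $N\models\overline E$. We check that $N$ dominates $M_\theta$. On $\Phi$ this holds because (a) fails. On the plain trees and the trees at the $c_i$ it holds by (F1). On a remaining tree, let $L$ be an allowed literal over $\Lambda$ such that $L(w(y))$ holds in $M_\theta$. Then the plain literal $L(w(y\theta))$ holds in $M$, hence in $N$, and so $L(w(y))$ holds in $N$. This contradicts Definition 3. □

**Lemma 7.** *If the summary of $M$ at a finite level $j$ is conclusive, then $M\models H_d$ for every $d\ge(j+1)(\delta+1)$.*

*Proof.* We verify the premise of Lemma 2. Suppose that $N$ is a Herbrand model of $B\wedge\overline E\wedge D_d(M,\theta)$. It has some mode $\mu$ and falsifies some $e(\mathbf c_e)$.

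Depth $d$ covers $\Phi$, so (a) fails. It also covers $A(w(y))$ whenever $A\in\Lambda$, $|w|<j$ and $y$ has depth at most $\max(j,\delta)$. Thus (F2) with $u=y$ refutes (b) and (c). With $y=c_i$ and $u=c_i\theta$, it refutes (d) for each $i$. This contradicts conclusiveness. □

### 4.3 Finite Certificates

A *profile* is a pair $(\tau,S)$ of a type and a set $S\subseteq Q$. We must ensure that the states of $S$ are refuted within a bounded number of steps. For this we add a third component $O\subseteq Q$ of pending states, as in the breakpoint construction [13].

Given a set $\mathcal S$ of profiles, we derive triples by two rules. In both, $(\tau,S)$ must lie in $\mathcal S$.

1. Derive $(\tau,S,\emptyset)$.
2. From derived triples $(\tau_K,S_K,O_K)$, $K\in\Gamma$, derive $(\tau,S,O)$, provided that $\tau\to_K\tau_K$ for all $K$, $S\subseteq Pre(\tau,(S_K))$ and $O\subseteq Pre(\tau,(O_K))$.

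The *rank* of a triple is the first stage at which it is derived, with rule 1 at stage 0. All ranks are below the number of triples, $h=2^{|\mathcal A|}4^{|Q|}$. We call $\mathcal S$ *self-supporting* if rule 2 derives $(\tau,S,S)$ for every $(\tau,S)\in\mathcal S$.

**Definition 7 (Certificate).** Take a mode $\nu$ and a self-supporting set $\mathcal S$ with types in $T_\nu$, non-empty if $R\neq\emptyset$. Take also sets $S_y$ with $(\nu(y),S_y)\in\mathcal S$ for $y\in F$. For $z\in Z$, in order of decreasing size, put $S_z=Pre(\nu(z),(S_{K(z)}))$.

Let $\mathcal U$ consist of these $S_z$ and the second components of $\mathcal S$. Let $\mathcal R$ consist of the second components of $\mathcal S$ if $R\ne\emptyset$, and be empty otherwise. The data form a *certificate* if the resulting summary is conclusive.

**Lemma 8.** *If there is a witness, then there is a certificate. If there is a certificate with mode $\nu$, then some model of mode $\nu$ has a conclusive summary at level $j=2h+|Z|+2\delta+2$.*

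*Proof.* Let $M$ be a witness of mode $\nu$. Take $\mathcal S=\{(tp_M(u),S^\infty(u)):u\notin Z\}$ and $S_y=S^\infty(y)$. By (1) and induction on $i$, the triple $(tp_M(u),S^\infty(u),S^i(u))$ is derivable for $u\notin Z$, and by rule 2 when $i\ge1$. Since $S^i(u)=S^\infty(u)$ for large $i$, the set $\mathcal S$ is self-supporting. By (1), $S_z=S^\infty(z)$ on the core. The resulting summary is that of Lemma 6, except that $\mathcal R$ may be larger. So it is conclusive.

Now take a certificate. For each $(\tau,S)\in\mathcal S$ we build a tree of triples. Its root carries $(\tau,S,S)$, and its children carry the premises of an application of rule 2 deriving this triple. A triple of positive rank is expanded by premises of smaller rank. A triple $(\tau',S',\emptyset)$ of rank 0 is replaced by $(\tau',S',S')$ and treated like the root. Call these nodes and the root *restarts*. The types in this tree form a coherent $T_\nu$-labelling.

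At $y\in F$ use the tree for $(\nu(y),S_y)$. If $R\ne\emptyset$, use each profile of $\mathcal S$ at some root in $R$ of depth at most $h+2\delta+2$, and use arbitrary profiles of $\mathcal S$ at the other roots. Lemma 5 gives a plain model $M$ of mode $\nu$.

By induction on rank, a triple $(\tau,S,O)$ of rank $i$ placed at $u$ has $O\subseteq S^i(u)$. So a restart $u$ with profile $(\tau,S)$ has $S\subseteq S^h(u)$. Every downward path meets a restart within $h$ steps. The condition $S\subseteq Pre(\tau,(S_K))$ therefore gives $S\subseteq S^{2h}(u)$ at every tree node. It follows that $S_z\subseteq S^{2h+|Z|}(z)$ on the core.

Thus at every term, $S^j$ contains the set prescribed by the certificate. Conditions (a)–(d) carry over. □

**Theorem 1.** *For separated problems, the existence of a hypothesis is decidable in 2EXPTIME. Moreover, there is a polynomial $p$ with the following property. If a separated problem of size $n$ has a hypothesis and $d=2^{2^{p(n)}}$, then $H_d$ is a hypothesis. It is computable, and is the output of a run of CF-induction with $\gamma$-operator.*

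*Proof.* By Lemmas 1 and 8, a hypothesis gives a certificate. By Lemmas 8 and 7, a certificate makes $H_d$ a hypothesis for all $d$ beyond a doubly exponential bound. Lemma 3 supplies the run.

To find a certificate, enumerate $\nu$, the sets $S_y$, and a choice of one of (a)–(d) for each pair $(\mu,e)$, including the index $i$ in case (d). There are doubly exponentially many possibilities. For each, start with all profiles whose type lies in $T_\nu$ and whose second component meets the chosen requirements (d). Repeatedly delete the profiles $(\tau,S)$ for which rule 2 does not derive $(\tau,S,S)$.

Derivability is monotone in $\mathcal S$, so this yields the largest self-supporting subset. It takes doubly exponential time, since rule 2 has at most $h^{|\Gamma|+1}$ instances. Each remaining requirement of Definition 7 is either independent of $\mathcal S$ or preserved when $\mathcal S$ grows. So it suffices to test them on this largest subset.

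The case $E=\emptyset$ decides satisfiability of separated theories. Hence $G_d$ and $H_d$ are computable. □

Ground negative examples can be included. Add their atoms to $B$ in tautologies, and ask for one certificate per negative example, with $\nu$ falsifying that example. Lemma 8 preserves $\nu$. So if some hypothesis together with $B$ entails no negative example, the same is true of $H_d$.

### 4.4 Lower Bounds

**Theorem 2.** *Consider problems in which $B$ and $E$ are Horn, each clause has at most one variable, and all symbols have arity at most one.*

1. *The existence of a hypothesis is 2EXPTIME-hard.*
2. *For all large $m$, there is such a problem of size polynomial in $m$ that has a hypothesis, but in which the theory $G$ of every successful run has depth at least $2^{2^{m-1}}$.*

*Proof.* (1) Alternating exponential space equals 2EXPTIME [3]. Take an alternating machine that halts on all branches and, on the given input, uses $\ell-1$ cells, where $\ell=2^m$ and $m$ is polynomial in the input length. We may assume that branching steps are binary and change only the state, and that accepting configurations repeat.

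A *label* is $\#$, a tape symbol, or a tape symbol paired with a non-rejecting state. Label the ground terms over $0,g_0,g_1$, with $g_0,g_1$ unary. Call the labelling *accepting* if every path $u_0=0,u_1,\dots$ satisfies the following conditions.

- (i) The labels of $u_0,\dots,u_\ell$ spell the initial configuration between two signs $\#$.
- (ii) The label of $u_{j+1+\ell}$ is a legal next content of the middle cell in the window $u_j,u_{j+1},u_{j+2}$. If this cell holds a universal state, only its $b$-th successor is legal, where $g_b$ is the outermost symbol of $u_{j+1+\ell}$.

An accepting strategy of the machine yields an accepting labelling. Conversely, in an accepting labelling each existential configuration is followed by some successor, each universal one by both successors on different paths, and none rejects. So such a labelling exists iff the machine accepts.

Allow only the positive literals $p_\alpha(X)$, for labels $\alpha$. Put $\neg p_\alpha(X)\vee\neg p_\beta(X)$ into $B$ for $\alpha\neq\beta$.

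Condition (i) at $0$, and condition (ii) at a given $u_j$, can each be verified by a deterministic checker that walks down all paths for at most $\ell+1$ steps. Its memory holds a counter, three labels and the last direction. A polynomial-size circuit maps the memory and current label to bits $accept$ and $continue$, and to the memories of the two children.

For checker $i\in\{1,2\}$, give each wire $x$ its own predicates $x^0,x^1$, and add these clauses to $B$:

- $start_i(X)\supset x^b(X)$, for each memory bit $x$ with initial value $b$;
- $p_\alpha(X)\supset x^b(X)$, for each label bit $x$ with value $b$ in the code of $\alpha$;
- $x^b(X)\wedge y^{b'}(X)\supset z^{b''}(X)$, for each row of the truth table of each gate;
- $y^b(X)\supset x^b(g_j(X))$, where output $y$ is memory bit $x$ of child $j$;
- $p_\alpha(X)\wedge accept^1(X)\supset yes_i(X)$;
- $p_\alpha(X)\wedge continue^1(X)\wedge yes_i(g_0(X))\wedge yes_i(g_1(X))\supset yes_i(X)$.

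Suppose that each term has at most one label and that $start_i$ holds only at one constant. These clauses then derive $yes_i$ at that constant iff all inspected terms are labelled and the check succeeds. Let

$$E=\{start_1(0)\supset yes_1(0),\ \ start_2(X)\supset yes_2(X)\}.$$

An accepting labelling, closed under the definite clauses, satisfies the premise of Lemma 2 with $d=\ell+1$. So it gives a hypothesis.

Conversely, let $M$ be a witness, and let $\theta$ send the Skolem constant $c$ to any term. Close the labels of $M_\theta$, together with $start_1(0)$ and $start_2(c)$, under the definite clauses. The result is a model of $B$ dominating $M_\theta$, so it contains $yes_1(0)$ and $yes_2(c)$. As $\theta$ was arbitrary, the labelling of $M$ is accepting.

(2) Use a deterministic machine that counts for at least $T=2^{2^{m-1}}$ steps and then accepts. Add the example $ok$, and add $p_\alpha(X)\supset ok$ to $B$ for each label $\alpha$ with the accepting state. Lemma 2, with $d$ large, gives a hypothesis.

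Suppose that a successful run has output $H$ and a theory $G$ of depth less than $T$. A Herbrand model $M$ of $B\wedge H$ carries an accepting labelling, so no term of depth less than $T$ holds the accepting state. Let $\theta$ send all Skolem constants, including those of $\overline G$, to $0$. Keep the labels of $M_\theta$ at depths less than $T$, and close them under the definite clauses.

The result satisfies $B\wedge\neg ok$, hence $B\wedge\overline E$, hence $G$. It also satisfies $\overline G$, which consists of ground instances of $H$ of depth less than $T$. This is impossible, since $\overline G\models\neg G$. □

## 5 Undecidability for Horn Hypotheses

A disjunctive hypothesis can describe different patterns at different terms. A Horn hypothesis must produce the same pattern wherever the same premise holds. We use this to make a hypothesis write one word twice, the second time with a shift that the word itself determines.

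Fix a deterministic Turing machine with a one-way infinite tape and a non-halting initial state. Its input $m\geq1$ is given by a single mark on cell $m$, with the head on cell $0$. Choose the machine so that halting on $m$ is $\Sigma^0_1$-complete.

A *letter* is a tuple $(x,y,\varphi,\varepsilon)$ of two cell contents, a *phase* $\varphi\in\mathbb Z_3$, and a *flag* $\varepsilon\in\{0,1\}$. A *row* is a word of constant phase in which exactly the last letter is flagged. Its first track must be a configuration, and its second track the successor configuration on the same cells.

Let $\mathcal L_m$ consist of the concatenations $\rho_0\cdots\rho_j$ of rows in which $\rho_i$ has phase $i\bmod3$, the first track of $\rho_0$ is initial for $m$, and the second track of $\rho_j$ is halting. No further relation between consecutive rows is required.

A fixed finite automaton recognises $\bigcup_m\mathcal L_m$. We choose it so that the transitions reading the input mark on the first track of $\rho_0$ are used for nothing else, and we call them *marked*.

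Write $(x,y,\varphi,\varepsilon)\prec(x',y',\varphi',\varepsilon')$ if $x'=y$, $\varphi'=\varphi+1$ and $\varepsilon'=\varepsilon$. Letters $\alpha,\beta$ are *compatible* if $\alpha=\beta$, $\alpha\prec\beta$ or $\beta\prec\alpha$. A word $\omega=\omega_0\omega_1\cdots\in\mathcal L_m$ with first row of length $\ell$ is *good* if $\omega_j$ and $\omega_{j+\ell}$ are compatible whenever both exist.

**Lemma 9.** *The machine halts on $m$ iff $\mathcal L_m$ contains a good word.*

*Proof.* A halting computation, written in rows of one sufficiently large length, is good.

Conversely, suppose that in a good word $\rho_i$ has length $\ell$ and $\rho_{i+1}$ exists. Corresponding letters of the two rows are at distance $\ell$. Their phases differ by $+1$, so compatibility means $\prec$. The flags force $\rho_{i+1}$ to have length $\ell$, and its first track equals the second track of $\rho_i$. By induction, the word is a halting computation. □

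**Theorem 3.** *For each $k\ge1$ there are a fixed Horn theory $B_k$ and a fixed production field with the following properties. Each clause of $B_k$ has at most one variable, all predicates have arity at most one, and the only non-constant function symbol is a unary $s$. For every $m\ge1$, the problem with the single example*

$$start(X)\wedge stop(s^m(X))\supset ok$$

*has a hypothesis consisting of one clause with $k+1$ positive literals, and the following are equivalent.*

1. *The machine halts on $m$.*
2. *Some hypothesis has at most $k$ positive literals per clause.*
3. *Some hypothesis has at most $k+1$ literals per clause.*

*In particular, for $k=1$, the existence of a Horn hypothesis is undecidable.*

*Proof.* The constants are $o_0,\dots,o_{k+1}$. The terms $s^j(o_i)$ form the *ray* of $o_i$. The allowed literals are the negative literals of $trig$, and the positive literals of $a_0,\dots,a_k$ and of $p_\alpha$ for letters $\alpha$. A word $\omega$ is *written at* $t$ if $p_{\omega_j}(s^j(t))$ holds for all $j$. The theory $B_k$ has three groups of clauses.

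*Recognition.* With a predicate for each automaton state, and $q_0$ initial, take

$$start(X)\supset trig(X),\qquad start(X)\supset q_0(X),\qquad start(X)\wedge a_i(X)\supset ok\quad(0\le i\le k).$$

For each transition from $q$ to $q'$ on $\alpha$, take $q(X)\wedge p_\alpha(X)\supset q'(s(X))$, with the extra premise $stop(X)$ if the transition is marked. For each final state $q$, take $q(X)\supset ok$.

*Shifting.* Take the facts $trig(o_0),\dots,trig(o_k)$ and $scan(o_0)$, and

$$\begin{aligned}scan(X)\wedge p_\alpha(X)&\supset scan(s(X))&&\text{for unflagged }\alpha,\\ scan(X)\wedge p_\alpha(X)&\supset trig(s(X))&&\text{for flagged }\alpha.\end{aligned}$$

*Constraints.* Take $\neg p_\alpha(X)\vee\neg p_\beta(X)$ for incompatible $\alpha,\beta$. For $0\le i\le k+1$, take $ray_i(o_i)$, $ray_i(X)\supset ray_i(s(X))$ and

$$\neg ray_i(X)\vee\neg a_j(X)\quad(j\ne i),\qquad\qquad \neg ray_i(X)\vee\neg p_\alpha(X)\quad(i\ge2).$$

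The clause $trig(X)\supset a_0(X)\vee\dots\vee a_k(X)$ is always a hypothesis. It yields the example by the recognition clauses. For consistency, take the least model of $B_k$ with the facts $a_i(o_i)$.

*(1) implies (2) and (3).* Let $\omega\in\mathcal L_m$ be good, with first row of length $\ell$. For each position $j$ of $\omega$, put into $H$ the clause

$$trig(X)\supset p_{\omega_j}(s^j(X))\vee a_2(X)\vee\dots\vee a_k(X).$$

These clauses have $k$ positive literals and one negative literal.

If $start(x)$ and $stop(s^m(x))$ hold, then $trig(x)$ holds. So either some $a_i(x)$ holds or $\omega$ is written at $x$, and both cases give $ok$.

For consistency, let $trig$ hold exactly at $o_0,\dots,o_k$ and $s^\ell(o_0)$. Write $\omega$ at $o_0$, $s^\ell(o_0)$ and $o_1$. Add $a_i(o_i)$ for $2\le i\le k$, the atoms $scan(s^j(o_0))$ for $j<\ell$, and the atoms $ray_i(s^j(o_i))$. Make all other atoms false. The two overlapping copies of $\omega$ are compatible because $\omega$ is good. So this is a model of $B_k\wedge H$.

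*(2) or (3) implies (1).* Let $H$ be such a hypothesis, and let $M$ be a plain Herbrand model of $B_k\wedge H$. Let $I$ be the set of terms on the rays of $o_0$ and $o_1$ at which $trig$ holds. Thus $o_0,o_1\in I$.

Define $N$ over the signature extended by $c$. On plain atoms it agrees with $M$, except that $start$, $stop$, the automaton states and $ok$ are made false. On the ray of $c$, make true $start(c)$, $stop(s^m(c))$, $trig(c)$, and

$$p_\alpha(s^j(c))\quad\text{whenever }M\models p_\alpha(s^j(t))\text{ for all }t\in I.\tag{2}$$

Then close under the recognition clauses, which can add only state atoms and $ok$. We have $N\models B_k$. In particular, the letters on the ray of $c$ are compatible because $o_0\in I$.

We claim that $N\models H$. Suppose that a ground instance $C$ of a clause of $H$ is false in $N$. Its plain literals are false in $M$, and its only possible negative literal containing $c$ is $\neg trig(c)$. For each plain $t$, the clause $C[t]$ obtained by substituting $t$ for $c$ is true in $M$. We use this for three kinds of $t$.

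- Let $t=o_{k+1}$. No $p_\alpha$ or $a_i$ holds on this ray, so $\neg trig(c)\in C$. Hence, under either assumption on $H$, the clause $C$ has at most $k$ positive literals.
- Let $t=o_i$ with $2\le i\le k$. Since $trig(o_i)$ holds, $C$ has a positive literal containing $c$ with predicate $a_i$. This accounts for $k-1$ positive literals.
- Let $t\in I$. Some positive literal containing $c$ becomes true, and its predicate is none of $a_2,\dots,a_k$. So the same literal must serve all $t\in I$. Neither $a_0$ nor $a_1$ can hold on both rays, so this literal is some $p_\alpha(s^j(c))$.

By the definition in (2), that literal is true in $N$, a contradiction. This proves the claim.

Thus $N$ satisfies the example, and $N\models ok$. No $a_i(c)$ holds in $N$, and $stop$ holds only at $s^m(c)$. So some $\omega\in\mathcal L_m$ is written at $c$ in $N$. By construction, $\omega$ is written in $M$ at every $t\in I$, and in particular at $o_0$.

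Let $\ell$ be the length of its first row. The shifting clauses give $s^\ell(o_0)\in I$, so $\omega$ is also written at $s^\ell(o_0)$. The constraints now force $\omega$ to be good, and Lemma 9 applies. □

Theorem 3 has several consequences and variants.

1. *Size.* For $B_1$, the size of a smallest Horn hypothesis, when one exists, has no computable bound in $m$. Otherwise we could test all candidates, since they are separated. Yet one fixed clause of three literals is always a hypothesis.
2. *Negative literals.* Reversing all signs gives undecidability under any fixed bound $k\ge1$ on the number of negative literals.
3. *Predicate invention.* For $k=1$, a Horn hypothesis may use $trig$, $a_i$, $p_\alpha$ and any new predicates, with either sign, and the result still holds. Interpret these predicates in $N$ as in $\bigcap_{t\in I}M_{c\mapsto t}$. This satisfies $H$ by closure under intersection. It leaves $a_i$ and $p_\alpha$ unchanged, and only enlarges $trig$, which occurs only positively in $B_1$.
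4. *Ground examples.* Give the negative clauses of $B_1$ a new head $bad$, and add the facts $start(c)$ and $stop(s^m(c))$. We obtain a definite background program, with positive example $ok$ and negative example $bad$. A constant-free definite program of allowed literals solves this task iff the machine halts on $m$. Indeed, the program $H$ constructed above is a solution, and any solution is a Horn hypothesis for Theorem 3.

## 6 The Classification

For $v,r,f\in\mathbb N\cup\{\infty\}$, let $\mathcal C(v,r,f)$ be the class of problems with at most $v$ variables per clause of $B\cup E$, predicate arities at most $r$, and function arities at most $f$.

**Theorem 4.** *The following holds for $\mathcal C(v,r,f)$.*

1. *If one of $v,r,f$ is $0$, then the existence of a hypothesis and of a Horn hypothesis are both decidable.*
2. *Otherwise, if $v=1$ or $r=f=1$, the first problem is 2EXPTIME-complete and the second is $\Sigma^0_1$-complete.*
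3. *In all remaining cases, both problems are $\Sigma^0_2$-complete.*

*Proof.* (1) If $v=0$ or $r=0$, then $B$ and $E$ are ground. Given a witness $M$, let $D$ consist of the allowed literals true in $M$ whose atoms occur in $B\cup E$. Any Herbrand model of $B\wedge D$ can be made to agree with $M$ on all other atoms. It then dominates $M$, and so satisfies $E$. Thus $D$ is a Horn hypothesis, and a finite search suffices.

If $f=0$, take all ground instances of a hypothesis over the extended signature, and replace each Skolem constant by its own variable. The result is again a hypothesis, and is Horn if the original was. There are finitely many such theories, and each can be tested by grounding.

(2) These problems are separated, and the problems of Theorems 2 and 3 lie in $\mathcal C(1,1,1)$. So Theorems 1–3 give everything except membership of the Horn problem in $\Sigma^0_1$.

For this it suffices that a Horn hypothesis can be taken separated, since separated candidates can be tested. If $r=f=1$, this is automatic. If $v=1$, use Herbrand's theorem to choose, for each $e\in E$, finitely many ground instances of the hypothesis that contradict $B\wedge\neg e(\mathbf c_e)$. They need at most one Skolem constant. Replace it by a variable and take the union over $e$.

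(3) A hypothesis is a finite object subject to a $\Sigma^0_1$ condition (entailment) and a $\Pi^0_1$ condition (consistency). So both problems lie in $\Sigma^0_2$.

It is $\Sigma^0_2$-hard to decide whether a two-counter machine diverges from some initial pair $(j,0)$. This follows from non-totality of register machines by Minsky's prime-power simulation [12], if the simulator halts on $j=0$ and otherwise first clears all registers except the input.

Suppose that $r\ge2$. Give each machine state a binary predicate, and express the instructions by clauses such as $q(X,Y)\supset q'(s(X),Y)$, $q(s(X),Y)\supset q'(X,Y)$ and $q(0,Y)\supset q'(0,Y)$. Add $nat(0)$, $nat(X)\supset nat(s(X))$ and

$$nat(X)\wedge p(X)\supset ok,\qquad p(X)\supset q_0(X,0),\qquad \neg q_{halt}(X,Y).$$

Let $E=\{ok\}$, and allow only positive literals of $p$.

If the machine diverges from $(j,0)$, then $p(s^j(0))$ is a Horn hypothesis. Conversely, a witness must contain some $p(s^j(0))$. Otherwise, restricting $nat$ to numerals and making $ok$ false would contradict Definition 3. Since the witness satisfies $B$, the machine diverges from $(j,0)$.

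If $r=1$, then $f\ge2$, and we write $q(g(X,Y))$ for $q(X,Y)$. □

## 7 Related Work

The completeness results for CF-induction [10,20] and inverse subsumption [19] say that each hypothesis is reached by suitable choices. They do not decide whether suitable choices exist. Theorem 1 does so for separated problems. Theorem 3 concerns the problem itself, so it also applies to any complete extension of a Horn learner such as Progol [14] to the inputs considered there.

Unsolvability results for generalisation go back to Plotkin [16]. Stahl [18] studied when predicate invention helps and whether the need for a bias shift can be decided. The complexity of propositional abduction is classified in [4], and that of bounded consistency problems in inductive logic programming in [7]. The first and third cases of Theorem 4 use standard arguments and serve to complete the classification. To our knowledge, the results in the second case are new. For the corresponding satisfiability problems, see [1,9,17].

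The closest results come from description logics. Koopmann [11] gives tight size bounds and a decision procedure for signature-based abduction in $\mathcal{ALC}$. His hypotheses are assertions about individuals, whereas ours are laws that must hold at every term. Fitting universal axioms to examples is studied for description logics in [5] and for their Horn fragments in [8].

Botoeva et al. [2] found an analogous contrast for a different problem. Inseparability of $\mathcal{ALC}$ knowledge bases is undecidable for conjunctive queries and decidable for their unions. Our encoding shares with theirs the idea of writing a tiling along a path with three copies of each tile.

Section 4 uses three known devices: factorisation of one-variable terms [17], pairs of a type and a set of types [6], and breakpoints [13]. Here they are combined to bound the depth of an explanation uniformly over all values of the Skolem constants, which is what anti-instantiation requires.

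## 8 Conclusion and Future Work

For equality-free problems over a given finite signature, with a bias of signed predicates, we have classified the decidability of hypothesis existence by variables and arities. When each literal has at most one variable, a single canonical run of CF-induction finds a hypothesis whenever there is one. Restricting the output to Horn clauses makes the same task undecidable.

The canonical theory $H_d$ is very large, and we do not propose it as a practical output. Extracting small hypotheses from certificates is a natural next step. Our results also leave open the case of hypotheses made of non-ground unit clauses, production fields given by arbitrary term patterns, and theories with equality.
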